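# Sharp degree exponents for nearest neighbor graphs of functional data with independent scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** For functional covariates, Hörmann and Strenger proved a central limit theorem for Azadkia–Chatterjee's coefficient under independence, assuming that the maximal degree $L_n$ of the nearest neighbor graph is $o_P(n^{1/4})$. They verified this condition for independent principal component scores with densities, the first two bounded. Their criterion requires the covariance eigenvalues to satisfy $\theta:=\limsup\lambda_k^{1/k}<0.0013$. For every covariance operator of infinite rank, we determine the exact worst-case growth exponent of $L_n$ over this class of laws. It depends only on $\theta$, is given by a variational problem on the real line, and is attained along a subsequence of sample sizes. The degree condition holds throughout the class if $\theta<3\sqrt3/8\approx0.6495$, and it fails for some member if $\theta\ge2/3$. If all score densities are bounded, the worst-case exponent is $0$ for $\theta<1$ and $1$ for $\theta=1$. We also find the worst-case exponent of the estimator's conditional variance under independence.

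## 1 Introduction

Let $Y$ be a real random variable with continuous distribution function $F$, and let $X$ be a covariate. The coefficient
$$T(X,Y)=6\int \operatorname{Var}\big(P(Y\ge t\mid X)\big)\,dF(t)$$
vanishes exactly under independence and equals one exactly when $Y$ is a function of $X$. For scalar $X$ it was studied by Dette et al. (2013) and Chatterjee (2021). Azadkia and Chatterjee (2021) estimate it for multivariate $X$ by comparing each response with the response at the nearest covariate.

Limit theorems for this estimator rely on bounds for $L_n$, the largest number of sample points that share a nearest neighbor. In $\mathbb R^q$ one has $L_n\le2^{(0.401+o(1))q}$ (Kabatiansky and Levenshtein, 1978), and boundedness of $L_n$ underlies the results of Lin and Han (2022) and Shi et al. (2024). Deb et al. (2020) and Chen et al. (2026) treat general spaces but impose degree bounds as assumptions. That large degrees arise in high dimension is known from Newman et al. (1983) and, under the name hubness, from Radovanović et al. (2010).

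Hörmann and Strenger (2024), abbreviated HS, raised the issue for functional data. They construct random curves with dependent scores for which $L_n$ grows polynomially, and they prove asymptotic normality under independence if
$$L_n=o_P(n^{1/4}).\tag{1}$$
The same condition is used by Hörmann and Strenger-Galvis (2025). To our knowledge, the only general criterion for (1) is Theorem 4 of HS. It assumes independent scores with densities, the first two of them bounded, together with $\sum_{j\ge q}\lambda_j=O(\lambda_q)$ and $\lambda_{\lfloor0.899\log n\rfloor}=o(n^{-6})$. The last requirement forces
$$\theta(\Sigma):=\limsup_{k\to\infty}\lambda_k^{1/k}\le e^{-6/0.899}<0.0013,$$
where $\Sigma$ is the covariance operator. HS expect that much slower decay suffices, because the Euclidean bound appears too pessimistic for random samples.

We determine how far their criterion can be improved. Under their distributional assumption, we find the largest possible growth exponent of $L_n$ for each $\Sigma$. It follows that the critical value of $\theta(\Sigma)$ for (1) lies between $0.6495$ and $2/3$. Geometric decay cannot be dispensed with. If $\theta(\Sigma)=1$, there are independent scores with bounded densities for which $L_n=n^{1-o(1)}$ in probability along a subsequence.

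Like HS, we first project on $O(\log n)$ coordinates. We then use independence to replace the Euclidean bound by a product of one-dimensional integrals. This step combines Cramér's exponential tilting with arguments from random coding; see Gallager (1965) and Dembo and Kontoyiannis (2002). A sharp inequality bounds each factor by $2/\sqrt3$. This is the base of the classical *lower* bound for kissing numbers due to Chabauty (1953), Shannon (1959) and Wyner (1965).

Section 2 introduces the degrees and states the inequality. Section 3 contains the main results, and Section 4 the proofs.

## 2 Degrees and smoothed degrees

Let $\Sigma$ be a covariance operator of infinite rank on $L^2([0,1])$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and fixed orthonormal eigenfunctions $e_k$. We consider centered curves $X=\sum_kZ_ke_k$ with covariance $\Sigma$. For $d\in\{1,2,\dots,\infty\}$ we use the following condition.

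**Assumption A($d$).** The scores $Z_k$ are independent and have densities $f_k$. For each $k\le d$, the density $f_k$ is bounded.

A(2) is Assumption 3 of HS. In A($\infty$) the bound may depend on $k$.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Under A($d$), each $X_i$ almost surely has a unique nearest neighbor $X_{N(i)}$. With $F_n$ the empirical distribution function of the responses, the estimator is
$$\widehat T_n=\frac6n\sum_{i=1}^n\min\{F_n(Y_i),F_n(Y_{N(i)})\}-2.$$
Put
$$L_{i,n}=|\{j:N(j)=i\}|,\qquad L_n^{(\kappa)}=\Big(\sum_{i=1}^nL_{i,n}^\kappa\Big)^{1/\kappa},\qquad L_n^{(\infty)}=L_n=\max_iL_{i,n}.$$
The case $\kappa=2$ governs the variance of $\widehat T_n$ under independence.

Our exponents are defined through a smoothed version of these degrees. For a probability measure $\mu$ on $\mathbb R$ and $s\in[0,1]$, let
$$u_\mu(x)=\int e^{-(x-y)^2}\mu(dy),\qquad w_\mu(x,h)=\frac{e^{-(x-h)^2}}{u_\mu(x)},\qquad G_{\mu,s}(h)=\int w_\mu(x,h)^s\,\mu(dx).$$
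A point $x$ distributes one unit of weight over its neighbors $h$ according to $w_\mu(x,h)\mu(dh)$. Then $G_{\mu,1}(h)$ measures the weight received by $h$, and $\int G_{\mu,1}\,d\mu=1$.

**Theorem 1.** *For all $\mu$ and $h$ we have $G_{\mu,1}(h)\le2/\sqrt3$. Equality holds for $\mu=N(h,1/2)$.*

Bounds of this type with a larger constant are familiar as covering lemmas in kernel regression (Devroye and Wagner, 1980). We need the exact constant because it enters the exponent. Write
$$\gamma=\log(2/\sqrt3)=0.1438\ldots,\qquad M(s,p)=\sup_\mu\|G_{\mu,s}\|_{L^p(\mu)},\quad 1\le p<\infty.$$
For $c\ge0$ and $\kappa\in(1,\infty]$, call $(s,p)\in[0,1]\times[1,\infty)$ *feasible* if $p\le\kappa$ and $\log M(s,p)\le(1-s)c$. Define
$$\alpha_\kappa(c)=\inf\{1-s+1/p:\ (s,p)\text{ feasible}\}.\tag{2}$$

## 3 Main results

In the next two theorems, $d<\infty$, $\kappa\in(1,\infty]$, $\theta\in(0,1]$ and
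$$c=\tfrac d2\log(1/\theta).$$

**Theorem 2.** *If $\theta(\Sigma)\le\theta$ and $X$ satisfies A($d$), then for every $\varepsilon>0$,*
$$P\big(L_n^{(\kappa)}\le n^{\alpha_\kappa(c)+\varepsilon}\big)\to1.$$

This exponent cannot be lowered for any covariance operator with $\theta(\Sigma)=\theta$.

**Theorem 3.** *If $\theta(\Sigma)\ge\theta$, there are a curve $X$ with covariance $\Sigma$ satisfying A($d$) and a sequence $n_j\to\infty$ such that, for every $\varepsilon>0$,*
$$P\big(L_{n_j}^{(\kappa)}\ge n_j^{\alpha_\kappa(c)-\varepsilon}\big)\to1.$$
*If $\theta=1$, then $X$ can be chosen to satisfy A($\infty$).*

We have no closed form for (2), but the following bounds suffice for our purposes.

**Proposition 1.** *The function $\alpha_\kappa$ is nonincreasing, and*

*(a) $\alpha_\infty(c)\le\gamma/(\gamma+c)$, and $c\,\alpha_\infty(c)\to\gamma$ as $c\to\infty$;*

*(b) $1/\kappa<\alpha_\kappa(c)\le1$ for all $c\ge0$;*

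*(c) $\alpha_\kappa(c)\to\alpha_\kappa(0)=1$ as $c\to0$;*

*(d) $\alpha_\infty(\log(3/2))>1/4$.*

The first consequence concerns Theorem 4 of HS.

**Corollary 1.** *Under A(2), condition (1) holds whenever $\theta(\Sigma)<3\sqrt3/8$. For every $\Sigma$ with $\theta(\Sigma)\ge2/3$, it fails for some $X$ satisfying A(2).*

In the first case, Theorem 3 of HS shows that their self-normalized statistic is asymptotically standard normal when $Y$ is continuous and independent of $X$. This covers, for instance, the eigenvalues $0.3^k$ of their simulation study without the truncation used there.

When all densities are bounded, only two exponents remain.

**Corollary 2.** *If $\theta(\Sigma)<1$, every $X$ satisfying A($\infty$) has $L_n=o_P(n^\varepsilon)$ for all $\varepsilon>0$. If $\theta(\Sigma)=1$, some $X$ satisfying A($\infty$) has $\log L_n/\log n\to1$ in probability along a subsequence.*

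The first part includes all Gaussian processes with geometrically decaying eigenvalues. The second applies to every polynomial decay, in particular to the covariance of Brownian motion. For that covariance, the example of HS has dependent scores and an exponent between $1/3$ and $2/3$, along the full sequence.

Finally, we turn to the precision of the estimator.

**Corollary 3.** *Let $Y$ be continuous and independent of $X$, and put $\sigma_n^2=\operatorname{Var}(\widehat T_n\mid X_1,\dots,X_n)$. Theorems 2 and 3 remain true with $L_n^{(\kappa)}$ replaced by $\sigma_n$ and $\alpha_\kappa(c)$ replaced by $\alpha_2(c)-1$.*

Since $\alpha_2(c)>1/2$, the order $\sigma_n\asymp n^{-1/2}$ can fail under A(2) as soon as $\theta(\Sigma)>0$. Thus a normalization of the kind used by HS is needed even in the range of their Theorem 4. If $\theta(\Sigma)=1$, no polynomial rate is guaranteed.

**Remark 1.** The laws in Theorem 3 are irregular. For $\theta<1$ their densities are unbounded for $k>d$, and Corollary 2 shows that infinitely many bounded densities could not be allowed throughout. We make no claim about Gaussian processes with $\theta(\Sigma)=1$. Nor do we claim that asymptotic normality fails whenever (1) does.

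## 4 Proofs

We write $|\cdot|$ for Euclidean norms and $C$ for constants that may change from line to line. "With high probability" means with probability tending to one.

### 4.1 Proof of Theorem 1

If $x$ lies in $J=[j,j+1)$, then $u_\mu(x)\ge e^{-1}\mu(J)$. Summing over these intervals shows that $G_{\mu,1}(h)<\infty$. By translation we may take $h=0$.

Let $\nu(dx)=w_\mu(x,0)\mu(dx)$, a measure with total mass $G=G_{\mu,1}(0)$, and let $f(x)=e^{-x^2/2}/u_\mu(x)$. As in Schur's test, $2f(x)f(y)\le f(x)^2+f(y)^2$ gives
$$A:=\iint e^{2xy-(x^2+y^2)/2}\nu(dx)\nu(dy)=\iint e^{-(x-y)^2}f(x)f(y)\,\mu(dx)\mu(dy)\le\int f^2u_\mu\,d\mu=G.$$

For a standard normal $\xi$, set $\phi_x=\exp(\sqrt2x\xi-3x^2/2)$ and $\psi=\sqrt{2/3}\,e^{\xi^2/6}$. Gaussian integration yields
$$E\phi_x\phi_y=e^{2xy-(x^2+y^2)/2},\qquad E\phi_x\psi=1,\qquad E\psi^2=2/\sqrt3.$$
(The first expression is a multiple of Mehler's kernel with correlation $1/2$, after rescaling.) By the Cauchy–Schwarz inequality,
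$$G^2=\Big(E\Big[\psi\int\phi_x\,\nu(dx)\Big]\Big)^2\le\frac2{\sqrt3}A\le\frac2{\sqrt3}G.$$

For $\mu=N(0,1/2)$ we have $u_\mu(x)=2^{-1/2}e^{-x^2/2}$, and hence
$$G_{\mu,s}(h)=\frac{2^{s/2}}{\sqrt{1+s/2}}\exp\Big(-\frac{s(2-s)}{2+s}h^2\Big).\tag{3}$$
At $s=1$ and $h=0$ this equals $2/\sqrt3$. ∎

### 4.2 Proof of Proposition 1

Let $\mu$ have finite support, and let $\pi(h,x)=\pi_1(h)\pi(x\mid h)$ be a probability distribution on $(\operatorname{supp}\mu)^2$. To the pair $(\mu,\pi)$ we attach the triple
$$a=E_\pi\log\frac{\pi_1(h)}{\mu(h)}\ge0,\qquad b=E_\pi\log\frac{\pi(x\mid h)}{\mu(x)},\qquad I=E_\pi\log w_\mu(x,h).$$
Let $\mathcal C$ be the convex hull of all these triples.

**Lemma 1.** $\log M(s,p)=\sup\{sI-b-a/p:(a,b,I)\in\mathcal C\}$.

*Proof.* We use Gibbs' formula $\max_\nu\{\int g\,d\nu-\int\log(d\nu/d\mu)\,d\nu\}=\log\int e^g\,d\mu$. Applied first to $\pi(\cdot\mid h)$ and then to $\pi_1$, it gives
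$$\max_\pi(sI-b-a/p)=\log\|G_{\mu,s}\|_{L^p(\mu)}.$$
It remains to see that finitely supported measures suffice in the definition of $M$. Given any $\mu$, let $\mu_N$ be its image under a map $r_N$ with finite range, where $r_N(x)\to x$ for all $x$. Then $w_{\mu_N}(r_N(x),r_N(h))\to w_\mu(x,h)$. Two applications of Fatou's lemma give $\liminf_N\|G_{\mu_N,s}\|_{L^p(\mu_N)}\ge\|G_{\mu,s}\|_{L^p(\mu)}$. ∎

*Proof of Proposition 1.* The feasible set grows with $c$, which proves monotonicity.

(a) Jensen's inequality and Theorem 1 give $G_{\mu,s}\le G_{\mu,1}^s\le e^{s\gamma}$. So $s=c/(\gamma+c)$ is feasible with every $p$, and the upper bound follows. As $c\to\infty$, nearly optimal feasible pairs must therefore tend to $(1,\infty)$. For these pairs, (3) gives
$$c(1-s+1/p)\ge\log M(s,p)\ge\gamma-o(1).$$

(b) The pair $(1,1)$ is feasible, so $\alpha_\kappa\le1$. If $\alpha_\kappa(c)=1/\kappa$, there are feasible pairs tending to $(1,\kappa)$, along which $\limsup M(s,p)\le1$. But for $\mu=N(0,1/2)$, the function $G_{\mu,1}$ is nonconstant with mean one, so its $L^\kappa(\mu)$ norm exceeds one. By (3), this is a contradiction.

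(c) By Lemma 1, every feasible pair and every triple satisfy $I-b\le(1-s)(I+c)+a/p$. Thus, if $I>0$,
$$\alpha_\kappa(c)\ge\frac{I-b}{\max\{a,I+c\}}.\tag{4}$$
Take $\mu=(1-\eta)\delta_0+\eta\delta_z$ with $e^{-z^2}=\sqrt\eta$, and $\pi=\delta_0\otimes\mu$. Then $b=0$, $a=-\log(1-\eta)$ and
$$I=-(1-\eta)\log(1-\eta+\eta^{3/2})-\eta\log(1-\eta+\eta^{1/2}).$$
Both $a$ and $I$ are asymptotic to $\eta$ as $\eta\to0$. In (4), let first $c\to0$ and then $\eta\to0$.

(d) Take $\mu(0)=0.58$ and $\mu(\pm z)=0.21$, where $e^{-z^2}=0.4$. Then $1/w_\mu(0,0)=0.748$ and $1/w_\mu(\pm z,0)=1.11844$. Let $\pi=\delta_0\otimes\nu$ with $\nu(0)=0.65$ and $\nu(\pm z)=0.175$. We obtain
$$a=-\log0.58<0.545,\qquad b=0.65\log\tfrac{65}{58}+0.35\log\tfrac56<0.0103,$$
$$I=-0.65\log0.748-0.35\log1.11844\in(0.1495,0.1496).$$
For $c=\log(3/2)<0.4055$, the right side of (4) exceeds $0.1392/0.5551>1/4$. ∎

### 4.3 Proof of Theorem 2

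We truncate the kernel, so that tilted distances become sums of bounded variables. For $K\ge1$ put
$$u^K_\mu(x)=\int e^{-(x-y)^2}1\{|x-y|\le K\}\mu(dy),\qquad G^K_{\mu,s}(h)=\int\Big(\frac{e^{-(x-h)^2}}{u^K_\mu(x)}\Big)^s\mu(dx).$$

**Lemma 2.** *Fix $s\in(0,1]$ and $p\in[1,\infty)$. With a constant $C$ depending only on $s$ and $p$:*

*(a) If $\mu$ has a density bounded by $B$, then $G^K_{\mu,s}\le C\min\{1,B\}^{1-s}$.*

*(b) For every $\mu$,*
$$\|G^K_{\mu,s}\|_{L^p(\mu)}\le\min\big\{M(s,p),\,1+(2\operatorname{Var}\mu)^{1/p}\big\}+Ce^{-K^2\min\{s,1/p\}}.$$

*Proof.* We still have $u_\mu^K\ge e^{-1}\mu(J)$ on each interval $J=[j,j+1)$. Therefore
$$G^K_{\mu,s}(h)\le e\sum_{J:\,\mu(J)>0}\mu(J)^{1-s}\sup_{x\in J}e^{-s(x-h)^2}.$$
This proves (a). It also shows that $\Gamma:=G^K_{\mu,1}-G_{\mu,1}$ takes values in $[0,C]$. By the same decomposition into intervals,
$$\int\Gamma\,d\mu=\int\Big(\frac{u_\mu}{u^K_\mu}-1\Big)d\mu=\iint\frac{e^{-(x-y)^2}1\{|x-y|>K\}}{u_\mu^K(x)}\mu(dx)\mu(dy)\le Ce^{-K^2}.$$
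Subadditivity and concavity of $t\mapsto t^s$ give $G^K_{\mu,s}\le G_{\mu,s}+\Gamma^s$. Since $\Gamma$ is bounded, $\|\Gamma^s\|_{L^p(\mu)}\le C(\int\Gamma\,d\mu)^{\min\{s,1/p\}}$. This accounts for the last term in (b).

Next, $G_{\mu,s}\le1+(G_{\mu,1}-1)_+$, and the positive part is at most one by Theorem 1. Because $\int w_\mu(x,h)\mu(dh)=1$ and $u_\mu\le1$,
$$\int(G_{\mu,1}-1)_+d\mu\le\iint(w_\mu-1)_+\,d\mu\,d\mu=\iint(1-w_\mu)_+\,d\mu\,d\mu\le\iint(x-h)^2\,d\mu\,d\mu.$$
The last integral is $2\operatorname{Var}\mu$, and (b) follows. ∎

The next lemma is where independence of the scores is essential.

**Lemma 3.** *Let $\boldsymbol\mu=\mu_1\otimes\dots\otimes\mu_q$ have atomless factors, and let $x_k\in\operatorname{supp}\mu_k$ for all $k$. For $K\ge1$ and $t>0$ put*
$$U_t(x)=\prod_{k=1}^q\int e^{-t(x_k-y)^2}1\{t(x_k-y)^2\le K^2\}\mu_k(dy).$$
*For every $r>0$ there is a $t$ with $1\le tr^2\le3qK^2$ such that*
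$$\boldsymbol\mu\{y:|x-y|^2\le r^2-1/t\}\ge\tfrac34e^{-3K^2\sqrt q}\,e^{tr^2}U_t(x).$$

*Proof.* Let $P_t$ be the product probability measure obtained by normalizing the $q$ integrands. Under $P_t$, the variable $S=t|x-y|^2$ is a sum of $q$ independent terms in $[0,K^2]$. Its mean $m(t)$ lies in $[0,qK^2]$ and is continuous in $t$, since the factors are atomless. Its variance is at most $\Delta^2/4$, where $\Delta=K^2\sqrt q$.

By the intermediate value theorem, there is a $t$ with $tr^2=m(t)+\Delta+1$. This $t$ lies in the stated range. By Chebyshev's inequality, the event
$$tr^2-2\Delta-1\le S\le tr^2-1$$
has $P_t$-probability at least $3/4$. The claim follows from $d\boldsymbol\mu\ge U_t(x)e^S\,dP_t$ and $2\Delta+1\le3\Delta$. ∎

*Proof of Theorem 2.* For $\theta=1$ the claim is the trivial bound $L_n^{(\kappa)}\le n$. Let $\theta<1$ and fix a feasible pair $(s,p)$. As $L_n^{(\kappa)}\le L_n^{(p)}$, it suffices to prove that $L_n^{(p)}\le n^{1-s+1/p+\varepsilon}$ with high probability. This is trivial for $s=0$, so let $s>0$.

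*Step 1: reduction to ball probabilities.* Take $q=\lceil C_0\log n\rceil$, with $C_0$ so large that $n^5\sum_{k>q}\lambda_k\to0$. Let $x_i\in\mathbb R^q$ consist of the first $q$ scores of $X_i$, and let $\boldsymbol\mu$ be its law. By Markov's inequality, with high probability all $X_i$ have norm at most $n/2$, and their components beyond $q$ have squared norm at most $n^{-4}$. On this event, for $n\ge5$, the relation $N(j)=i$ implies that the ball
$$B(x_j,x_i),\qquad\text{where }B(x,h)=\{y:|x-y|^2\le|x-h|^2-n^{-3}\},$$
contains no $x_l$ with $l\ne j$.

The probability that some such empty ball has mass above $(\log n)^2/n$ is at most $n^2(1-(\log n)^2/n)^{n-2}\to0$. So with high probability $N(j)=i$ implies $x_j\in\mathcal A(x_i)$, where
$$\mathcal A(h)=\{x:|x-h|<1/n\}\cup\big\{x:1/n\le|x-h|\le n,\ \boldsymbol\mu(B(x,h))\le(\log n)^2/n\big\}.$$
A binomial variable is at least $m$ with probability at most $2^{-m}$ if $m$ is at least six times its mean. Conditioning on $x_i$ and taking a union bound, we get with high probability
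$$L_{i,n}\le6n\,\boldsymbol\mu(\mathcal A(x_i))+(\log n)^2\quad\text{for all }i.\tag{5}$$

*Step 2: factorization.* The first set in $\mathcal A(h)$ has mass at most $C/n$, since $f_1$ is bounded. For $x$ in the second set, apply Lemma 3 with $r=|x-h|$ and $K=q^{1/8}$. For large $n$, the resulting $t$ lies in $[n^{-2},n^3]$.

Round $t$ up to the grid $\mathcal T=\{n^{-2}(1+1/q)^j:j\ge0\}\cap(0,2n^3]$, which has $O((\log n)^2)$ elements. Rounding does not increase $U_t(x)$, and it increases $tr^2$ by at most $3K^2$. As $K^2\sqrt q=o(\log n)$, we conclude that
$$e^{-t|x-h|^2}/U_t(x)\ge n^{1-o(1)}\quad\text{for some }t\in\mathcal T.$$
Here $o(1)$ is uniform in $h$ and in $\boldsymbol\mu$-almost all $x$. Raising this to the power $s$ and integrating over $x$ gives
$$n\,\boldsymbol\mu(\mathcal A(h))\le C+n^{1-s+o(1)}\sum_{t\in\mathcal T}H_t(h),\qquad H_t(h)=\prod_{k=1}^qG^K_{\mu_{k,t},s}(\sqrt t\,h_k),\tag{6}$$
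where $\mu_{k,t}$ is the law of $\sqrt tZ_k$.

*Step 3: the norm of $H_t$.* The $L^p(\boldsymbol\mu)$ norm of $H_t$ is the product of the norms of its factors. Put $\bar t=\max\{1,t\}$. By Lemma 2, uniformly over $t\in\mathcal T$:

- The factors with $k\le d$ contribute at most $C\,\bar t^{-d(1-s)/2}$ in total.
- Every other factor with $t\lambda_k\le1/\log n$ has norm at most $1+o(1)$.
- Every remaining factor has norm at most $M(s,p)+o(1)$.

Since $\theta(\Sigma)\le\theta$, the last group has at most $\log\bar t/\log(1/\theta)+o(\log n)$ members. Also $M(s,p)\ge1$, as a point mass shows. Feasibility gives
$$M(s,p)^{\log\bar t/\log(1/\theta)}\le\bar t^{\,d(1-s)/2}.$$
The powers of $\bar t$ cancel. As $q=O(\log n)$, we obtain $\|\sum_{t\in\mathcal T}H_t\|_{L^p(\boldsymbol\mu)}\le n^{o(1)}$.

By Markov's inequality, $\sum_i(\sum_tH_t(x_i))^p\le n^{1+\varepsilon/2}$ with high probability. Inserting this into (5) and (6), and applying Minkowski's inequality, completes the proof. ∎

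### 4.4 Proof of Theorem 3

We first turn (2) into a recipe for a block of coordinates. We then show that such a block produces large degrees at one sample size, and finally we concatenate blocks. We use the convention $1/\infty=0$.

**Lemma 4.** *Let $1/\kappa<\beta<\alpha_\kappa(c)$. There are $(a,b,I)\in\mathcal C$ and real numbers $R,R'$ such that*
$$R>a,\qquad b<R'<\min\{I,R-c\},\qquad\frac{R-a}\kappa+R'-b>\beta R.\tag{7}$$

*Proof.* As $R$ ranges over $\mathbb R$ and $(a,b,I)$ over $\mathcal C$, the vectors
$$\Big(R-a,\ \ \frac{R-a}\kappa+I-b-\beta R,\ \ \frac{R-a}\kappa+R-c-b-\beta R\Big)$$
form a convex set. Suppose that it misses $(0,\infty)^3$. By the separation theorem, some nonzero $(\tau,s,s')\in[0,\infty)^3$ has a nonpositive inner product with all of them.

The coefficient of $R$ in this inner product must vanish. This forces $s+s'>0$, and we normalize to $s+s'=1$. With $\sigma=\tau+1/\kappa$ we obtain
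$$1-s+\sigma=\beta,\qquad sI-b-\sigma a\le(1-s)c\quad\text{on }\mathcal C.$$
Since $a\ge0$, Lemma 1 shows that $(s,p)$ is feasible whenever $\sigma<1/p\le1$. As $\sigma\le\beta<1$, this gives $\alpha_\kappa(c)\le\beta$, a contradiction.

Hence one of the vectors has three positive entries. Take $R'$ slightly below $\min\{I,R-c\}$. Then the last inequality in (7) holds, and it implies $R'-b>(\beta-1/\kappa)R>0$. ∎

Call a real random variable $Z$ *flat* if it has a bounded density that is bounded away from zero on some interval. Call it *peaked* if it has a density and, for some $z$, $P(|Z-z|\le\rho)=\rho^{o(1)}$ as $\rho\to0$.

Let $V\in\mathbb R^D$ have independent coordinates, of which $d'\ge1$ are flat and the others peaked. Then
$$\sup_vP(|V-v|\le\rho)\le C\rho^{d'}.\tag{8}$$
Moreover, there are sets $\mathcal V_\rho\subset\mathbb R^D$ such that, as $\rho\to0$,
$$P(V\in\mathcal V_\rho)=\rho^{o(1)},\qquad\inf_{v\in\mathcal V_\rho}P(|V-v|_\infty\le\rho)\ge\rho^{d'+o(1)}.\tag{9}$$
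Indeed, take the product of the intervals belonging to the flat coordinates and the intervals $[z-\rho/2,z+\rho/2]$ belonging to the peaked ones.

Fix the numbers in (7). Write $(a,b,I)$ as a convex combination of the triples of finitely many pairs $(\mu,\pi)$. By translation we may assume that each $\mu$ is centered. For large $q$, assign one of these pairs $(\mu_k,\pi_k)$ to each index $D<k\le q$, using every pair in proportion to its weight, up to an error of $O(1)$ indices. Let $W$ have law $\boldsymbol\mu=\bigotimes_k\mu_k$ and be independent of $V$. Set
$$n=\lceil e^{Rq}\rceil,\qquad\rho=e^{-(R-R')q/d'},\qquad\text{so that}\quad n\rho^{d'}\sim e^{R'q}.$$
Let $\widetilde L_n^{(\kappa)}$ be defined like $L_n^{(\kappa)}$, but counting only points whose nearest neighbor is unique.

**Lemma 5.** *For $n$ independent copies $X_i=(V_i,\rho W_i)$ of $(V,\rho W)$, we have $P(\widetilde L_n^{(\kappa)}\ge n^\beta)\to1$ as $q\to\infty$.*

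*Proof.* Fix a small $\varepsilon>0$ and let $\boldsymbol\pi=\bigotimes_k\pi_k$. Let $\mathcal S(h)$ be the set of $x$ for which $\boldsymbol\pi(h,x)>0$ and
$$\frac{\boldsymbol\pi_1(h)}{\boldsymbol\mu(h)}\le e^{(a+\varepsilon)q},\qquad\frac{\boldsymbol\pi(x\mid h)}{\boldsymbol\mu(x)}\le e^{(b+\varepsilon)q},\qquad\frac{e^{-|x-h|^2}}{Ee^{-|x-W|^2}}\ge e^{(I-\varepsilon)q}.$$
By the law of large numbers, these inequalities hold with $\boldsymbol\pi$-probability tending to one. So $\mathcal H=\{h:\boldsymbol\pi(\mathcal S(h)\mid h)\ge1/2\}$ satisfies $\boldsymbol\pi_1(\mathcal H)\to1$. For large $q$ it follows that
$$\boldsymbol\mu(\mathcal H)\ge\tfrac12e^{-(a+\varepsilon)q},\qquad\boldsymbol\mu(\mathcal S(h))\ge\tfrac12e^{-(b+\varepsilon)q}\quad(h\in\mathcal H).$$
Call $X_i$ a *candidate* if $V_i\in\mathcal V_\rho$ and $W_i\in\mathcal H$. By (9), the number of candidates is binomial with mean at least $e^{(R-a-\varepsilon-o(1))q}\to\infty$.

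Condition on $X_1=(v,\rho h)$ being a given candidate. Call $X_j$, $j\ge2$, a *follower* if $|V_j-v|_\infty\le\rho$ and $W_j\in\mathcal S(h)$. By (9), the number of followers is binomial with mean at least $e^{(R'-b-\varepsilon-o(1))q}\to\infty$.

A follower $X_j=(v',\rho x)$ satisfies
$$|X_j-X_1|^2\le\rho^2(D+|x-h|^2)\le C\rho^2q.$$
If a third point $X_l$ is at least as close to $X_j$ as $X_1$ is, then
$$|V_l-v'|\le C\rho\sqrt q\quad\text{and}\quad|x-W_l|^2\le D+|x-h|^2.$$
By (8) and the exponential Markov inequality, the probability that this happens for some $l$ is at most
$$n\cdot C(\rho\sqrt q)^{d'}\cdot e^{D+|x-h|^2}Ee^{-|x-W|^2}\le e^{(R'-I+\varepsilon+o(1))q}\to0.$$
Thus the expected number of followers that do not have $X_1$ as their unique nearest neighbor is negligible relative to the expected number of followers. By Markov's inequality and binomial concentration, $X_1$ is the unique nearest neighbor of at least $e^{(R'-b-2\varepsilon)q}$ points with conditional probability $1-o(1)$. This is uniform in $(v,h)$.

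The same argument, applied to the number of candidates, shows that with high probability at least $e^{(R-a-2\varepsilon)q}$ candidates have this property. On that event,
$$\log\widetilde L_n^{(\kappa)}\ge\Big(\frac{R-a-2\varepsilon}\kappa+R'-b-2\varepsilon\Big)q.$$
By (7), this exceeds $\beta\log n$ if $\varepsilon$ is small and $q$ is large. ∎

*Proof of Theorem 3.* We begin with two observations.

First, let $\xi$ be centered and finitely supported with variance less than $\lambda$. Then $\xi$ is a limit in probability of centered flat variables with variance exactly $\lambda$, and also of peaked ones. To see this, consider $\xi+\eta\zeta+\chi_\eta$ with independent summands and let $\eta\to0$. Here $\zeta$ is uniform on $[-1,1]$ in the flat case. In the peaked case it has density $1/(2|z|\log^2(e/|z|))$ on $[-1,1]$. The variable $\chi_\eta$ vanishes with probability $1-\eta$, and otherwise takes two opposite values chosen to adjust the variance.

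Second, $\{\widetilde L_n^{(\kappa)}\ge n^\beta\}$ is an open set of samples, since unique nearest neighbors are described by strict inequalities. Write $\Delta(X,X')=E\min\{1,\|X-X'\|\}$. By the portmanteau theorem, a strict lower bound on the probability of this set persists under sufficiently $\Delta$-small changes of the curve.

Choose $\beta_j\uparrow\alpha_\kappa(c)$ with $1/\kappa<\beta_j<\alpha_\kappa(c)$, which is possible by Proposition 1(b). Let $D_0=d$, and let $Z_1,\dots,Z_d$ be independent, centered and uniform with variances $\lambda_1,\dots,\lambda_d$. All later scores will be peaked if $\theta<1$ and flat if $\theta=1$.

At stage $j$, suppose that $V=(Z_1,\dots,Z_{D_{j-1}})$ and positive tolerances $\varepsilon_1,\dots,\varepsilon_{j-1}$ have been chosen. Apply Lemmas 4 and 5 with $\beta_j$.

- If $\theta<1$, then $d'=d$ and $R-R'>c$.
- If $\theta=1$, then $d'=D_{j-1}$ and $R-R'>0$.

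In either case $\rho^2=\theta_1^q$ for some $\theta_1<\theta$. Since $\theta(\Sigma)\ge\theta$ and the eigenvalues are nonincreasing, there are infinitely many $q$ with
$$\operatorname{Var}(\rho W_k)\le C\rho^2<\lambda_q\le\lambda_k\qquad(D_{j-1}<k\le q).$$

Take such a $q=:D_j$ so large that the following three conditions hold:

- the corresponding sample size $n_j$ exceeds $j$;
- $|\rho W|\le C\rho\sqrt q\le4^{-j}\min_{i<j}\varepsilon_i$;
- the curve $X^{(j)}$ with scores $(V,\rho W,0,0,\dots)$ satisfies
$$P\big(\widetilde L^{(\kappa)}_{n_j}\ge n_j^{\beta_j}\big)>1-1/j.\tag{10}$$

By the second observation, we can choose $\varepsilon_j>0$ such that (10) holds for every $X$ with $\Delta(X,X^{(j)})\le\varepsilon_j$. By the first, we can replace the coordinates $\rho W_k$ by independent centered scores $Z_k$ of the required type, with variances $\lambda_k$. We do this so that the new block is within $\Delta$-distance $4^{-j}\min_{i\le j}\varepsilon_i$ of $\rho W$. This completes stage $j$.

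The series $X=\sum_kZ_ke_k$ converges in mean square and has covariance $\Sigma$. It satisfies A($d$), and A($\infty$) if $\theta=1$. For every $j$,
$$\Delta(X,X^{(j)})\le\Big(4^{-j}+2\sum_{i>j}4^{-i}\Big)\varepsilon_j\le\varepsilon_j.$$
Hence (10) holds for $X$ and all $j$. As $L_n^{(\kappa)}\ge\widetilde L_n^{(\kappa)}$, the theorem follows. ∎

### 4.5 Proofs of the corollaries

For $d=2$ we have $c=\log(1/\theta)$, and $\gamma/(\gamma+c)<1/4$ is equivalent to $\theta<(\sqrt3/2)^3$. Corollary 1 therefore follows from Theorems 2 and 3 and Proposition 1(a) and (d).

For the first part of Corollary 2, fix $\theta\in(\theta(\Sigma),1)$ and let $d\to\infty$ in Theorem 2 and Proposition 1(a). The second part is Theorem 3 with $\alpha_\infty(0)=1$.

For Corollary 3, let $S_n=\sum_iL_{i,n}^2$, and let $g_n$ count the indices with $N(N(i))=i$. Lemma 9 of HS, which needs no condition on the degrees, states that
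$$\sigma_n^2=\frac{36}{n^2}\big\{W_1v_1+W_2v_2+(n^2-W_1-W_2)v_0\big\},\qquad W_1=n+S_n-2g_n,\quad W_2=n+g_n.$$
The $v_i$ are explicit functions of $n$ alone, with $v_1\to1/45$, $v_2\to1/18$ and $nv_0\to-4/45$. Since $0\le g_n\le n\le S_n$, we get
$$n^2\sigma_n^2=\tfrac45S_n-\tfrac25(n-g_n)+o(S_n),$$
uniformly over all graphs. Thus $\sigma_n\asymp L_n^{(2)}/n$, and Theorems 2 and 3 apply with $\kappa=2$. ∎

## References

Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. *Ann. Statist.* 49.

Chabauty, C. (1953). Résultats sur l'empilement de calottes égales sur une périsphère de $\mathbb R^n$ et correction à un travail antérieur. *C. R. Acad. Sci. Paris* 236.

Chatterjee, S. (2021). A new coefficient of correlation. *J. Amer. Statist. Assoc.* 116.

Chen, Y., He, S. and Chen, X. (2026). Directional dependence in metric spaces: measuring strength and quantifying uncertainty. arXiv:2612.11143.

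Deb, N., Ghosal, P. and Sen, B. (2020). Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768.

Dembo, A. and Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inform. Theory* 48.

Dette, H., Siburg, K. F. and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. *Scand. J. Stat.* 40.

Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8.

Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. *IEEE Trans. Inform. Theory* 11.

Hörmann, S. and Strenger, D. (2024). Azadkia–Chatterjee's dependence coefficient for infinite dimensional data. arXiv:2405.07732.

Hörmann, S. and Strenger-Galvis, D. (2025). Quantifying and testing dependence to categorical variables. arXiv:2509.10268.

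Kabatiansky, G. A. and Levenshtein, V. I. (1978). Bounds for packings on a sphere and in space. *Probl. Inf. Transm.* 14.

Lin, Z. and Han, F. (2022). Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031.

Newman, C. M., Rinott, Y. and Tversky, A. (1983). Nearest neighbors and Voronoi regions in certain point processes. *Adv. Appl. Probab.* 15.

Radovanović, M., Nanopoulos, A. and Ivanović, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.* 11.

Shannon, C. E. (1959). Probability of error for optimal codes in a Gaussian channel. *Bell Syst. Tech. J.* 38.

Shi, H., Drton, M. and Han, F. (2024). On Azadkia–Chatterjee's conditional dependence coefficient. *Bernoulli* 30.

Wyner, A. D. (1965). Capabilities of bounded discrepancy decoding. *Bell Syst. Tech. J.* 44.
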